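\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,mathtools,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\tA}{\widetilde{\mathbf{A}}}
\newcommand{\tK}{\widetilde{\mathbf{K}}}
\newcommand{\tS}{\widetilde{\mathbf{S}}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
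\newcommand{\br}{\mathbf{r}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\MG}{\mathrm{MG}}
\newcommand{\AS}{\mathrm{AS}}
\newcommand{\enorm}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\diam}{diam}

\title{Asymptotically exact preconditioners of linear cost\\ for adaptive FEM on bisection meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider conforming finite elements of degree $p$ for symmetric elliptic diffusion problems with piecewise Lipschitz coefficient in dimension $d\le 3$, on meshes with $N$ elements generated by newest vertex bisection. Hilbert, Mira\c{c}i, and Praetorius proved that the generalized preconditioned conjugate gradient method (GPCG) with a local multigrid preconditioner contracts at linear cost, with a factor $q<1$ independent of $N$ and $p$. We show that the factor can be made to tend to zero without increasing the order of the cost. For every $\beta<1/d$, we construct a preconditioner with set-up cost $O(p^{3d}N)$ and application cost $O(p^{2d}N)$ for which every GPCG step contracts by $\exp(-c(\log N)^\beta)$, with $c>0$ independent of $N$ and $p$. On locally uniform meshes, the factor decays algebraically in $N$; if, in addition, the coefficient is constant on the initial elements, it is at most $\exp(-cN^b)$ for some $b>0$. Cost is counted in operations in exact arithmetic. The construction uses fast rectangular matrix multiplication, and the results are of an asymptotic nature.
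\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega\subset\R^d$ with $d\in\{1,2,3\}$ be a bounded polyhedral Lipschitz domain, let $f\in L^2(\Omega)$, and let $\bK$ be a symmetric and uniformly positive definite matrix field that is Lipschitz continuous on each element of an initial mesh. Our model problem is
\begin{equation}\label{eq:model}
-\operatorname{div}(\bK\nabla u^\star)=f\quad\text{in }\Omega,\qquad u^\star=0\quad\text{on }\partial\Omega.
\end{equation}
An adaptive finite element method (AFEM) for~\eqref{eq:model} generates one linear system on every mesh. Its optimal complexity rests on an iterative solver that reduces the energy error by a fixed factor in $O(N)$ operations, where $N$ is the number of elements; see~\cite{GHPS21,BFMPS25}.

For meshes generated by newest vertex bisection (NVB), such solvers are provided by local multigrid methods~\cite{WC06,CNX12,WZ17}. Using the decomposition from~\cite{SMPZ08}, the work~\cite{IMPS24} obtained a V-cycle whose contraction factor $q_{\MG}<1$ is also independent of the polynomial degree $p$. The main theorem of Hilbert, Mira\c{c}i, and Praetorius~\cite{HMP26} states that the generalized preconditioned conjugate gradient method (GPCG) of~\cite{Bla02}, preconditioned by this V-cycle, contracts with the same factor $q_{\MG}$. Subsequent and related work treats non-symmetric problems~\cite{FHMP26a}, the fractional Laplacian~\cite{FHMP26b}, and variable polynomial degrees~\cite{LZ26}.

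The guarantee in all of these results is a constant contraction factor or condition number. It leads to the bound $O(N\log(1/\tau))$ for reducing the algebraic error by a factor $\tau$. The same factor $\log(1/\tau)$ appears in the bounds for graph Laplacian solvers~\cite{KLPSS16,JS21}. Direct methods avoid it, but nested dissection has superlinear cost for $d\ge2$~\cite{Geo73,LRT79}, and the cost of its low-rank variants grows with the required accuracy~\cite{XCGL09}. For the constant-coefficient problem on a uniform grid in a rectangle, there are direct methods with $O(N\log\log N)$ operations~\cite{Swa77} and, by marching, with $O(N)$ operations~\cite{BR77}. These depend on the tensor-product structure. We are not aware of a solver for adaptive meshes or for variable coefficients in $d\geq 2$ whose contraction factor tends to zero at a total cost of $O(N)$.

The present work constructs such a solver under the assumptions of~\cite{HMP26}. For every $\beta<1/d$, Theorem~\ref{thm:main} provides a preconditioner of linear cost, including its set-up, such that the contraction factor of GPCG on the mesh $\TT_\ell$ satisfies
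\[
q_\ell\le q_{\MG}\qquad\text{and}\qquad q_\ell\le\exp\bigl(-c\,(\log N)^\beta\bigr),
\]
with $c>0$ independent of $\ell$ and $p$. The constants in the cost bounds are independent of $\bK$. Thus, on sufficiently fine meshes, one step reaches any fixed tolerance. For fixed $p$, the tolerance $N^{-s}$ is reached in $O(N(\log N)^{1-\beta})$ instead of $O(N\log N)$ operations. If the mesh is locally uniform in the sense of Section~\ref{sec:uniform}, then $O(N)$ operations suffice for this tolerance (Theorem~\ref{thm:uniform}).

The construction has three parts. First, we cut the mesh into blocks of fewer than about $\log N$ elements with a small interface. After a small perturbation of $\bK$, only $O(N^{1/2})$ different block matrices occur. Second, we apply each of these matrices to all of its blocks at once by fast rectangular matrix multiplication. The cost of the nested dissection levels inside the blocks then decays geometrically, and the interior unknowns are eliminated exactly in $O(N)$ operations. Third, we show that one preconditioned iteration on the interface costs only $o(N)$ operations, so that a growing number of them is affordable.

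Several ingredients are classical. Doing expensive work once per type of small subproblem is the idea of~\cite{ADKF70}. That fast matrix multiplication makes a linear map cheaper to evaluate on many vectors was exploited in~\cite{Pau76}, and the rectangular estimate that we use is due to Lotti and Romani~\cite{LR83}. Our partition is a mesh version of the divisions in~\cite{Fre87} and uses spherical cuts as in~\cite{MTTV98,SW98,HP11}. Restricting a global multilevel preconditioner to an interface goes back to~\cite{SW90}, and our compression of the refinement forest follows the idea of~\cite{CK95}.

We stress two limitations. We do not improve the analysis of the V-cycle itself, but precede it by an additional correction. Moreover, we count operations in exact arithmetic, and fast matrix multiplication makes the constants very large. The results concern complexity, and we claim no gain at practical problem sizes.

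\medskip\noindent\textbf{Outline.}
Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:gpcg} collects the known results on GPCG and multilevel preconditioners. Section~\ref{sec:main} defines the new preconditioner (Algorithm~\ref{alg:B}) and proves the main result (Theorem~\ref{thm:main}). Section~\ref{sec:uniform} treats locally uniform meshes (Theorem~\ref{thm:uniform}), and Section~\ref{sec:afem} draws a consequence for AFEM.

\section{Setting}\label{sec:setting}

\subsection{Mesh and space hierarchy}

Let $\TT_0$ be a conforming simplicial mesh of $\Omega$ that is admissible in the sense of~\cite{Ste08}. Let $\TT_1,\TT_2,\dots$ be successive proper conforming NVB refinements; see~\cite{Tra97,Ste08} and, for $d=1$, \cite{AFF13}. We fix $\ell\ge1$ and write $\TT\coloneqq\TT_\ell$ and $N\coloneqq\#\TT\ge2$. A \emph{face} of $\TT$ is a subsimplex of any dimension $0,\dots,d$ of an element. Two simplices \emph{touch} if they intersect.

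The bisections define a binary forest $\FF$ with roots $\TT_0$, leaves $\TT$, and $\#\FF\le 2N$. For $S\in\FF$, let $x_S$ be the barycenter, $g(S)$ the generation, and $k(S)\coloneqq\lfloor g(S)/d\rfloor$. Let $z_0,\dots,z_d$ be the vertices of $S$ in the order of the bisection rule. The \emph{shape} of $S$ consists of the vectors $2^{k(S)}(z_i-z_0)$, the tag of the bisection rule, and $g(S)\bmod d$.

Constants hidden in $\lesssim$, $\simeq$, and $O(\cdot)$ depend only on $\TT_0$, $d$, and the parameters $\varepsilon$, $\beta$, or $a$ introduced below, unless stated otherwise. We use the following standard facts.
\begin{enumerate}[label=(M\arabic*)]
\item\label{M1} Only finitely many shapes occur, and the shape of $S$ determines those of its children. Indeed, the rule is affine invariant, and $d$ bisections split a Kuhn simplex into Kuhn simplices of half the size~\cite{Tra97,Ste08}. In particular, $\diam S\simeq2^{-g(S)/d}$, and $S$ contains a ball of radius $\simeq\diam S$ centered at $x_S$.
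\item\label{M2} In each mesh $\TT_{\ell'}$, every element touches $O(1)$ elements, and the generations of touching elements differ by $O(1)$.
\item\label{M3} A ball of radius $\lesssim H$ meets only $O(1)$ members of any family of simplices in $\FF$ with pairwise disjoint interiors and diameters $\gtrsim H$. This follows from~\ref{M1} by comparing volumes.
\end{enumerate}

Let $\VV_{\ell'}$ be the vertices of $\TT_{\ell'}$. For $z\in\VV_{\ell'}$, let $\TT_{\ell'}(z)$ be the set of elements containing $z$, and let $\varphi_{\ell',z}$ be the hat function. The set $\VV_{\ell'}^+$ consists of the vertices of $\TT_{\ell'}$ that are new or whose patch has shrunk. It satisfies $\sum_{\ell'=1}^{\ell}\#\VV_{\ell'}^+\lesssim N$; see~\cite[Section~4.1]{HMP26}.

For $p\ge1$, let $\XX_\ell^p\subset H_0^1(\Omega)$ be the space of continuous $\TT$-piecewise polynomials of degree at most $p$. We use its Lagrange basis with equispaced nodes. Every node lies in the relative interior of exactly one face, and every element contains $P\coloneqq\binom{p+d}{d}\simeq p^d$ nodes.

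\subsection{Weak formulation}

We assume $\bK|_T\in[W^{1,\infty}(T)]^{d\times d}$ for all $T\in\TT_0$ and set
\[
\Lambda\coloneqq\max_{T\in\TT_0}\frac{\operatorname{Lip}(\bK|_T)}{\inf_{x\in T}\lambda_{\min}(\bK(x))},
\]
where the Lipschitz constant refers to the spectral norm. The Galerkin solution $u_\ell^\star\in\XX_\ell^p$ satisfies
\[
\int_\Omega\bK\nabla u_\ell^\star\cdot\nabla v=\int_\Omega fv\quad\text{for all }v\in\XX_\ell^p.
\]
Its coefficient vector solves $\bA\bx^\star=\mathbf b$ with a symmetric and positive definite (SPD) matrix $\bA$. The norm $|\bx|_{\bA}\coloneqq(\bx^T\bA\bx)^{1/2}$ equals the energy norm $\enorm{v}\coloneqq\|\bK^{1/2}\nabla v\|_{L^2(\Omega)}$ of the corresponding function $v$.

\subsection{Computational cost}

We count real arithmetic operations, square roots, and comparisons, as well as rounding to, and index operations with, integers of $O(\log N)$ bits. The input consists of the data needed by the V-cycle of~\cite{IMPS24}: the forest $\FF$, the Galerkin matrices with their element contributions, and the patches $\TT_{\ell'}(z)$ and energies $\enorm{\varphi_{\ell',z}}^2$ for $z\in\VV_{\ell'}^+$. We also assume that $\bK$ can be evaluated at a point in $O(1)$ operations.

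\section{Generalized preconditioned conjugate gradient method}\label{sec:gpcg}

The following method from~\cite{Bla02} admits non-linear preconditioners $\br\mapsto\bB[\br]$.

\begin{algorithm}[GPCG]\label{alg:gpcg}
\textbf{Input:} Initial guess $\bx^0$. Set $\br^0\coloneqq\mathbf b-\bA\bx^0$ and $\bp^0\coloneqq\bz^0\coloneqq\bB[\br^0]$. For $k=0,1,\dots$, as long as $\br^k\ne0$, compute
\begin{gather*}
\alpha_k\coloneqq\frac{\bz^k\cdot\br^k}{|\bp^k|_{\bA}^2},\qquad\bx^{k+1}\coloneqq\bx^k+\alpha_k\bp^k,\qquad\br^{k+1}\coloneqq\br^k-\alpha_k\bA\bp^k,\\
\bz^{k+1}\coloneqq\bB[\br^{k+1}],\qquad\bp^{k+1}\coloneqq\bz^{k+1}+\frac{\bz^{k+1}\cdot(\br^{k+1}-\br^k)}{\bz^k\cdot\br^k}\,\bp^k.
\end{gather*}
\end{algorithm}

\begin{proposition}[{Contraction of GPCG~\cite[Theorem~3.4]{Bla02}}]\label{prop:gpcg}
Suppose that $0<q<1$ and
\begin{equation}\label{eq:approx}
|\bA^{-1}\br-\bB[\br]|_{\bA}\le q\,|\bA^{-1}\br|_{\bA}\quad\text{for all }\br.
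\end{equation}
Then $|\bx^\star-\bx^{k+1}|_{\bA}\le q\,|\bx^\star-\bx^k|_{\bA}$ for all $k$. \qed
\end{proposition}

Let $\bB^{\MG}$ denote one V-cycle of~\cite{IMPS24}, written as a preconditioner in~\cite[Section~4]{HMP26}. The additive Schwarz preconditioner from~\cite[Section~6]{HMP26} is
\begin{equation}\label{eq:AS}
\bB^{\AS}\coloneqq\mathbf I_0\bA_0^{-1}\mathbf I_0^T+\sum_{\ell'=1}^{\ell-1}\ \sum_{z\in\VV_{\ell'}^+\setminus\partial\Omega}\frac{\mathbf c_{\ell',z}\mathbf c_{\ell',z}^T}{\enorm{\varphi_{\ell',z}}^2}+\sum_{z\in\VV_\ell}\mathbf I_z\bA_z^{-1}\mathbf I_z^T.
\end{equation}
Here, $\mathbf c_{\ell',z}$ is the coefficient vector of $\varphi_{\ell',z}$ in $\XX_\ell^p$. The matrices $\bA_0$ and $\mathbf I_0$ are the Galerkin matrix and the embedding of the lowest-order space on $\TT_0$. The matrices $\bA_z$ and $\mathbf I_z$ are those of the subspace of $\XX_\ell^p$ supported in the patch $\TT_\ell(z)$.

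\begin{proposition}[{Robust multilevel preconditioners~\cite{IMPS24}, \cite[Sections~4 and~6]{HMP26}}]\label{prop:known}
There are $q_{\MG}\in(0,1)$ and $\kappa\ge1$ with the following properties. The preconditioner $\bB^{\MG}$ satisfies~\eqref{eq:approx} with $q=q_{\MG}$. The matrix $\bB^{\AS}$ is SPD with $\lambda_{\max}(\bB^{\AS}\bA)\le\kappa\,\lambda_{\min}(\bB^{\AS}\bA)$. Both constants are independent of $\ell$ and $p$. They depend only on $\Omega$, $d$, $\TT_0$, and the local variation of $\bK$ on patches of $\TT_0$. \qed
\end{proposition}

Computing all inverses $\bA_z^{-1}$ costs $O(P^3N)$. Once they are stored, one application of $\bB^{\MG}$ costs $O(P^2N)$; see the operation count in~\cite[Section~4.1]{HMP26}.

\section{Asymptotically exact preconditioner}\label{sec:main}

\subsection{Preconditioner and corresponding main result}

We first freeze the coefficient on a much coarser scale. Let $j\in\N_0$ satisfy $2^j\le N^{1/4}<2^{j+1}$. For $S\in\FF$, let $\iota(S)$ be its ancestor of generation $\min\{j,g(S)\}$, where $S$ counts as its own ancestor. For $T\in\TT$, define
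\begin{equation}\label{eq:freeze}
\tK|_T\coloneqq\begin{cases}\bK(x_{\iota(T)})&\text{if }g(T)\ge j,\\ \bK|_T&\text{if }g(T)<j.\end{cases}
\end{equation}
Let $\tA$ be the Galerkin matrix for $\tK$. Each simplex of generation $j$ lies in one initial element and has diameter $\simeq N^{-1/(4d)}$. Hence, $\bK\le(1+\delta)\tK$ and $\tK\le(1+\delta)\bK$, and therefore
\begin{equation}\label{eq:delta}
(1+\delta)^{-1}\bA\le\tA\le(1+\delta)\bA\quad\text{with}\quad\delta\coloneqq C_0\,\Lambda\,N^{-1/(4d)},
\end{equation}
where $C_0$ depends only on $\TT_0$ and $d$.

Next, consider a partition of $\TT$ into sets called \emph{blocks}. A face not contained in $\partial\Omega$ is \emph{interior to} a set $U\subseteq\TT$ if all elements containing it belong to $U$. We label every face as a \emph{boundary} face if it lies in $\partial\Omega$, as an \emph{interior} face if it is interior to a block, and as an \emph{interface} face otherwise. Let $I$ and $\Gamma$ be the nodes of the interior and of the interface faces, respectively. Then $\tA_{II}$ is block diagonal, with one diagonal block for each block of the partition. Define
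\[
\tS\coloneqq\tA_{\Gamma\Gamma}-\tA_{\Gamma I}\tA_{II}^{-1}\tA_{I\Gamma}\qquad\text{and}\qquad\bC\coloneqq(\bB^{\AS})_{\Gamma\Gamma}.
\]

\begin{algorithm}[Asymptotically exact preconditioner]\label{alg:B}
\textbf{Input:} Vector $\br$, partition of $\TT$ into blocks, and $m\in\N$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item \textbf{Elimination:} Compute $\mathbf g\coloneqq\br_\Gamma-\tA_{\Gamma I}\tA_{II}^{-1}\br_I$.
\item \textbf{Interface iteration:} Apply $m$ steps of standard PCG with preconditioner $\bC$ and initial guess $0$ to $\tS\by=\mathbf g$, stopping early if the residual vanishes. Call the result $\bz_\Gamma$.
\item \textbf{Back substitution:} Compute $\bz_I\coloneqq\tA_{II}^{-1}(\br_I-\tA_{I\Gamma}\bz_\Gamma)$.
\item \textbf{Line search:} Set $\widehat\bz\coloneqq(\br\cdot\bz)\,|\bz|_{\bA}^{-2}\,\bz$ if $\bz\neq0$, and $\widehat\bz\coloneqq0$ otherwise.
\end{enumerate}
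\textbf{Output:} $\bB[\br]\coloneqq\widehat\bz+\bB^{\MG}[\br-\bA\widehat\bz]$.
\end{algorithm}

Our main result reads as follows. Its proof is given in Section~\ref{subsec:proof}.

\begin{theorem}[GPCG with vanishing contraction factor at linear cost]\label{thm:main}
Let $0<\beta<1/d$ and $m\coloneqq\lceil(\log N)^\beta\rceil$. There is a partition of $\TT$ into blocks such that the preconditioner from Algorithm~\ref{alg:B} has the following properties.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item Its set-up, including the computation of the partition, costs $O(p^{3d}N)$ operations. Each GPCG step then costs $O(p^{2d}N)$ operations. The hidden constants depend only on $\TT_0$, $d$, and $\beta$.
\item For every right-hand side and every initial guess, the GPCG iterates $u_\ell^k\in\XX_\ell^p$ satisfy
\begin{equation}\label{eq:contraction}
\enorm{u_\ell^\star-u_\ell^{k+1}}\le q_\ell\,\enorm{u_\ell^\star-u_\ell^k}\quad\text{for all }k\in\N_0,
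\end{equation}
where
\begin{equation}\label{eq:q}
q_\ell\coloneqq q_{\MG}\min\Bigl\{1,\ C_0\Lambda N^{-1/(4d)}+4\exp\bigl(-m/\sqrt\kappa\bigr)\Bigr\}.
\end{equation}
\end{enumerate}
In particular, $q_\ell\le\exp(-c(\log N)^\beta)$, where $c>0$ depends only on $q_{\MG}$, $\kappa$, $C_0\Lambda$, $d$, and $\beta$.
\end{theorem}

\begin{remark}[Cost for a given tolerance]
To reduce the error by a factor $\tau\in(0,1)$, it suffices to perform $\lceil c^{-1}\log(1/\tau)/(\log N)^\beta\rceil$ steps. The total cost is therefore
\[
O\Bigl(p^{3d}N+p^{2d}N\,\frac{\log(1/\tau)}{c\,(\log N)^\beta}\Bigr).
\]
For fixed $\tau$ and $\bK$ and all sufficiently large $N$, one step suffices, and the constant in the linear cost bound depends on neither $\tau$ nor $\bK$.
\end{remark}

\subsection{Auxiliary results on partitions}

For disjoint sets $U,U'\subseteq\TT$, let $\operatorname{cut}(U,U')$ be the number of touching pairs $(T,T')\in U\times U'$. Let $B(x,t)$ denote the closed ball. By~\ref{M2}, lists of touching elements can be computed in $O(N)$ operations.

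\begin{lemma}[Spherical cuts]\label{lem:shell}
Let $U\subseteq\TT$ have at most $n$ elements, let $x\in\R^d$, and let $H>0$. In $O(n)$ operations, one can find $t\in[H,2H]$ such that $U_t\coloneqq\{T\in U:x_T\in B(x,t)\}$ satisfies $\operatorname{cut}(U_t,U\setminus U_t)\lesssim n^{1-1/d}$.
\end{lemma}

\begin{proof}
Let $J\coloneqq\lceil n^{1/d}\rceil$ and $t_i\coloneqq H(1+i/J)$ for $0\le i<J$. For $T\in U_{2H}$, set $\varrho_T\coloneqq\min\{1,\diam(T)/H\}$. By~\ref{M1}, the set $T\cap B(x,3H)$ has volume $\gtrsim(\varrho_TH)^d$. Thus $\sum_{T\in U_{2H}}\varrho_T^d\lesssim1$, and H\"older's inequality gives $\sum_{T\in U_{2H}}\varrho_T\lesssim n^{1-1/d}$.

If $T'$ touches $T$, then $|x_T-x_{T'}|\lesssim\diam T$. Hence, $|x_T-x|\le t_i<|x_{T'}-x|$ holds for $O(1+J\varrho_T)$ indices $i$. With~\ref{M2}, this gives
\[
\sum_{i=0}^{J-1}\operatorname{cut}(U_{t_i},U\setminus U_{t_i})\lesssim n+Jn^{1-1/d}\lesssim n.
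\]
All summands can therefore be tabulated in $O(n)$ operations, and the smallest one is $\lesssim n/J$.
\end{proof}

The next lemma is a standard geometric separator theorem. We follow the argument of~\cite{SW98,HP11}.

\begin{lemma}[Balanced cuts]\label{lem:sep}
There is $\vartheta=\vartheta(d)<1$ such that every $U\subseteq\TT$ with $n\ge2$ elements can be split, in $O(n^3)$ operations, into two sets $U_1,U_2$ of at most $\vartheta n$ elements each with $\operatorname{cut}(U_1,U_2)\lesssim n^{1-1/d}$.
\end{lemma}

\begin{proof}
Choose $c_d\in\N$ such that a ball of radius $2$ is covered by $c_d$ sets of diameter $1/2$, and let $\vartheta\coloneqq1-1/(2c_d)$. If $n\le2c_d$, split off one element. Otherwise, take a smallest ball $B(x,H)$ that is centered at a barycenter of $U$ and contains at least $n/(2c_d)$ barycenters of $U$. Then $H>0$. By minimality, every set of diameter $H/2$ contains fewer than $n/(2c_d)$ of the barycenters, so that $B(x,2H)$ contains fewer than $n/2$. Take $U_1\coloneqq U_t$ from Lemma~\ref{lem:shell}.
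\end{proof}

Recursive use of balanced cuts would not give a partition of $\TT$ in linear time. We instead work upwards through $\FF$ and move the boundaries of its subtrees. A set of elements is \emph{connected} if it is connected with respect to touching.

\begin{lemma}[Partition in linear time]\label{lem:partition}
Let $n\in\N$ with $n\le N$. In $O(N)$ operations, $\TT$ can be partitioned into connected blocks of $O(n)$ elements each, such that only $O(Nn^{-1/d})$ elements touch an element of another block.
\end{lemma}

\begin{proof}
The proof has three steps.

\textbf{Step 1 (anchors).}
We traverse $\FF$ from the leaves to the roots. Set $w(S)\coloneqq1$ for a leaf. For any other $S$, let $w(S)$ be the sum of $w$ over those children that are not anchors. Call $S$ an \emph{anchor} if $w(S)\ge n$ or if $S$ is a root. Then $w(S)<2n$ for all $S$. Moreover, $w(S)$ counts the elements in $S$ that lie in no anchor strictly below $S$. For distinct anchors, these sets of elements are disjoint. Hence, there are at most $N/n+\#\TT_0\lesssim N/n$ anchors. We store the corresponding list of elements for each anchor.

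\textbf{Step 2 (groups).}
Initially, all elements are \emph{free}. We process the anchors in order of decreasing generation, which is found by bucket sort. Processing an anchor $S$ removes a group of elements from the free ones, and this group will include all free elements in $S$.

Let $H\coloneqq\diam S$, and let $W$ be the set of currently free elements with barycenter in $B(x_S,2H)$. We claim that $\#W\lesssim n$. By~\ref{M3}, only $O(1)$ elements of $W$ have generation less than $g(S)$. Again by~\ref{M3}, all others lie in $O(1)$ simplices $S'\in\FF$ of generation $g(S)$. Every anchor strictly below $S'$ has already been processed, so that $S'$ contains at most $w(S')<2n$ free elements. This proves the claim.

The free elements in $S$ belong to $W$ and appear in the list of $S$. Let $W'$ be the union of the connected components of $W$ that contain them. Let $U$ consist of $W'$ and all free elements that touch an element of $W'$. A graph search finds $U$ in $O(n)$ operations, and $\#U\lesssim n$. Apply Lemma~\ref{lem:shell} to $U$ with $x=x_S$, and take $U_t$ as the group of $S$. Since $S\subseteq B(x_S,H)$, it contains all free elements in $S$. Moreover, $U_t\subseteq U\cap W=W'$. Hence, every free element that touches $U_t$ belongs to $U$, and there are only $O(n^{1-1/d})$ touching pairs between $U_t$ and the elements that remain free.

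\textbf{Step 3 (counting).}
Since the roots are anchors, every element ends up in a group. A touching pair from different groups is counted in Step~2 when its first member is removed. The number of such pairs is thus $\lesssim(N/n)\,n^{1-1/d}$, and the total cost is $O(N)$. Finally, we take the connected components of the groups as blocks. This creates no further touching pairs between different blocks.
\end{proof}

\subsection{Simultaneous block elimination}

Fix $0<\varepsilon<1/d$. Let $\omega(1,1,k)$ be the infimum of all $\omega$ such that an $n\times n$ matrix and an $n\times n^k$ matrix can be multiplied in $O(n^\omega)$ operations. Lotti and Romani~\cite{LR83} proved that
\[
\omega(1,1,k)-k\to1\quad\text{as }k\to\infty;
\]
see also~\cite{HP98}. We may therefore fix $k=k(\varepsilon)\in\N$ such that this product costs $O(n^{k+1+\varepsilon})$ operations.

\begin{lemma}[One matrix, many vectors]\label{lem:batch}
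Let $1\le n_1\le n_2$. A matrix with at most $Pn_1$ rows and at most $Pn_2$ columns, or its transpose, can be applied to $\nu$ vectors in $O\bigl(P^2n_2n_1^\varepsilon(\nu+n_1^k)\bigr)$ operations.
\end{lemma}

\begin{proof}
After padding with zeros, split the matrix into $P^2\lceil n_2/n_1\rceil$ submatrices of size $n_1\times n_1$, and split the vectors into $\lceil\nu/n_1^k\rceil$ groups of size $n_1^k$. Each product of a submatrix with a group costs $O(n_1^{k+1+\varepsilon})$, including its addition to the result.
\end{proof}

A \emph{classification} of a partition divides its blocks into classes, called \emph{types}, and matches the elements and vertices of each block with those of a representative of its type. We require that the matching preserves incidences and the labels of all faces, and that matched element matrices of $\tA$ agree up to a known positive factor that depends only on the block. For a type $\ft$, let $n_\ft$ be the number of elements per block and $\nu_\ft$ the number of blocks. Let $\TT_\Gamma$ be the set of elements that touch another block, and define
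\begin{equation}\label{eq:RME}
R\coloneqq\max_\ft n_\ft,\qquad M\coloneqq\#\TT_\Gamma,\qquad E\coloneqq\sum_\ft n_\ft^{k+3}.
\end{equation}
Every element that contains an interface face belongs to $\TT_\Gamma$.

\begin{lemma}[Cost of elimination]\label{lem:elim}
Let a classified partition be given. After a set-up of cost $O(P^3(N+E))$, the matrix $\tA_{II}^{-1}$ can be applied in $O(P^2(N+E))$ operations, and $\tS$ can be applied in $O(P^2(MR^\varepsilon+E))$ operations.
\end{lemma}

\begin{proof}
The proof has three steps.

\textbf{Step 1 (nested dissection of a representative).}
Let $U$ be the representative of a type $\ft$. Recursive use of Lemma~\ref{lem:sep} gives, in $O(n_\ft^4)$ operations, a binary tree of sets $V\subseteq U$ with root $U$ and singletons as leaves. Write $n_V\coloneqq\#V$. Let $\Sigma(V)$ be the set of faces that are interior to $V$ but to none of its children. These sets partition the faces interior to $U$. If $V$ is not a leaf, then every face in $\Sigma(V)$ belongs to a touching pair between the two children. Hence,
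\[
s_V\coloneqq\#\Sigma(V)\lesssim n_V^{1-1/d}.
\]
Let $\partial(V)$ be the set of faces of elements of $V$ that lie in $\Sigma(V')$ for a proper ancestor $V'$ of $V$, and let $b_V\coloneqq\#\partial(V)$.

We eliminate the nodes of the sets $\Sigma(V)$, children before parents. Nodes interior to $V$ are coupled only to nodes of elements of $V$, and this remains true during the elimination. We thus obtain a block $LDL^T$ factorization of the diagonal block of $\tA_{II}$ that belongs to $U$, in which the block column of $V$ involves only $\Sigma(V)\cup\partial(V)$. It is computed in $O(P^3n_\ft^3)$ operations, together with the inverses of the diagonal blocks. One solve then requires, for each $V$, three products with stored matrices of size at most $Ps_V\times P(s_V+b_V)$ or with their transposes.

\textbf{Step 2 (cost of the solves).}
We claim that
\begin{equation}\label{eq:sum}
\sum_V(s_V+b_V)\,n_V^\varepsilon\lesssim n_\ft.
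\end{equation}
A face in $\Sigma(V')$ lies in $O(1)$ elements. Therefore, the sets $V$ for which it belongs to $\partial(V)$ lie on $O(1)$ paths from $V'$ to a leaf. Along each path, the sizes decrease by a factor $\vartheta$ in every step, so that the sum of $n_V^\varepsilon$ is $\lesssim n_{V'}^\varepsilon$. The left-hand side of~\eqref{eq:sum} is consequently bounded by a multiple of
\[
\sum_Vs_Vn_V^\varepsilon\lesssim\sum_Vn_V^{1-1/d+\varepsilon}=\sum_{T\in U}\ \sum_{V\ni T}n_V^{\varepsilon-1/d}\lesssim n_\ft,
\]
where the last estimate uses $\varepsilon<1/d$ and the geometric growth of $n_V$. This proves~\eqref{eq:sum}.

Up to a scalar, all $\nu_\ft$ blocks of type $\ft$ have the same factorization. We carry out each product from Step~1 for all of them simultaneously. By Lemma~\ref{lem:batch}, $s_V\lesssim n_V\le n_\ft$, and~\eqref{eq:sum}, this costs $O(P^2n_\ft(\nu_\ft+n_\ft^k))$ operations in total. Since $\sum_\ft n_\ft\nu_\ft=N$, the bound for $\tA_{II}^{-1}$ follows.

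\textbf{Step 3 (Schur complement).}
The matrix $\tS$ is assembled from the local Schur complements of the blocks. Up to a scalar, these depend only on the type, and each is computed in $O(P^3n_\ft^3)$ operations. If a block of type $\ft$ has $b_\ft$ interface faces, its Schur complement has at most $Pb_\ft$ rows. We have $b_\ft\lesssim n_\ft\le R$ and $\sum_\ft b_\ft\nu_\ft\lesssim M$. By Lemma~\ref{lem:batch}, one product with $\tS$ costs
\[
\lesssim P^2\sum_\ft b_\ft^{1+\varepsilon}(\nu_\ft+b_\ft^k)\lesssim P^2(MR^\varepsilon+E).\qedhere
\]
\end{proof}

\subsection{Additive Schwarz preconditioner on the interface}

It is not enough to discard from~\eqref{eq:AS} the hat functions that vanish on $\Gamma$. On a mesh that is refined towards one point, the number of remaining hat functions can still be of order $N$. We therefore compress the forest as well.

\begin{lemma}[Cost of the interface preconditioner]\label{lem:interface}
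After a set-up of cost $O(P^3N)$, the matrix $\bC$ can be applied in $O(P^2M)$ operations.
\end{lemma}

\begin{proof}
We may assume $\Gamma\ne\emptyset$. In the last sum of~\eqref{eq:AS}, only vertices $z$ of elements in $\TT_\Gamma$ contribute to $\bC$. With stored inverses, these terms cost $O(P^2M)$. Let $\bC_1$ be the contribution of the first two terms of~\eqref{eq:AS}. We treat it in three steps.

\textbf{Step 1 (chains and moments).}
Call $S\in\FF$ \emph{active} if it contains an element of $\TT_\Gamma$. A \emph{chain} is a maximal sequence of active simplices in which each member after the first is the only active child of its predecessor. The last member of a chain is a leaf or has two active children. Hence, there are fewer than $2M$ chains, and they partition the active simplices.

Assign to each node $\xi\in\Gamma$ one element $T(\xi)\in\TT_\Gamma$ containing it. Given $\by\in\R^\Gamma$, define
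\[
F(v)\coloneqq\sum_{\xi\in\Gamma}y_\xi\,v(\xi)\qquad\text{and}\qquad\mu_S\coloneqq\Bigl(\sum_{\xi:\,T(\xi)\subseteq S}y_\xi\,\lambda_i^S(\xi)\Bigr)_{i=0}^d\in\R^{d+1},
\]
where $\lambda_i^S$ are the barycentric coordinates of $S\in\FF$. For inactive $S$, we have $\mu_S=0$. For a chain $\CC$, let $\mu_\CC$ be the vector $\mu_S$ of its last member. All members of $\CC$ contain the same elements of $\TT_\Gamma$. Hence,
\[
\mu_S=\mathbf Q_S\,\mu_\CC\quad\text{for all }S\in\CC,
\]
where the entries of $\mathbf Q_S\in\R^{(d+1)\times(d+1)}$ are the values of the $\lambda_i^S$ at the vertices of the last member. In the same way, if the last member has two active children, then $\mu_\CC$ is obtained from the vectors of the two chains below it by two matrices of this size. All these matrices are computed in $O(N)$ operations. The linear map $\mathbf Z\colon\by\mapsto(\mu_\CC)_\CC$ is then evaluated by one upward pass through the chains in $O(PM)$ operations. Its transpose is evaluated by the reverse pass at the same cost.

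\textbf{Step 2 (factorization).}
We have $\mathbf c_{\ell',z}\cdot\by=F(\varphi_{\ell',z})$ if $\by$ is extended by zero. This number is the sum, over $S\in\TT_{\ell'}(z)$, of the component of $\mu_S$ that belongs to $z$. The same holds for $\ell'=0$. Inserting $\mu_S=\mathbf Q_S\mu_\CC$ into the quadratic form $\by^T\bC_1\by$, we obtain
\[
\bC_1=\mathbf Z^T\mathbf W\mathbf Z,
\]
where $\mathbf W$ is a symmetric matrix with one block of size $(d+1)\times(d+1)$ for each pair of chains. The coarse term contributes to at most $(\#\TT_0)^2\lesssim1$ blocks. Each of the $O(N)$ pairs $(\ell',z)$ contributes to $O(1)$ blocks. Thus $\mathbf W$ is assembled, by bucket sort, in $O(N)$ operations.

\textbf{Step 3 (sparsity of $\mathbf W$).}
Suppose that $(\ell',z)$ contributes to the block $(\CC,\CC')$. Then there are touching simplices $S\in\CC$ and $S'\in\CC'$ in $\TT_{\ell'}$, and $|g(S)-g(S')|\lesssim1$ by~\ref{M2}. Let $S_0$ and $S_0'$ be the first members of $\CC$ and $\CC'$. By symmetry, assume $g(S_0')\le g(S_0)$. The chain $\CC'$ contains the ancestor $S''$ of $S'$ of generation $\min\{g(S_0),g(S')\}$. Since $S\subseteq S_0$ and $S'\subseteq S''$, the simplex $S''$ touches $S_0$. Since $g(S')\ge g(S)-O(1)\ge g(S_0)-O(1)$, its generation differs from $g(S_0)$ by $O(1)$. By~\ref{M3}, applied to each of these generations, there are only $O(1)$ such simplices $S''$ for given $\CC$, and each of them determines $\CC'$. Hence, $\mathbf W$ has $O(M)$ non-zero blocks, and $\bC_1$ can be applied in $O(PM)$ operations.
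\end{proof}

We can now analyze Algorithm~\ref{alg:B} for an arbitrary partition.

\begin{proposition}[Accuracy and cost of Algorithm~\ref{alg:B}]\label{prop:general}
For every partition and every $m\in\N$, GPCG with the preconditioner from Algorithm~\ref{alg:B} satisfies~\eqref{eq:contraction}--\eqref{eq:q}. Given a classification of the partition, the set-up costs $O(P^3(N+E))$, and each GPCG step costs
\begin{equation}\label{eq:cost}
O\bigl(P^2\,[\,N+m\,(MR^\varepsilon+E)\,]\bigr).
\end{equation}
\end{proposition}

\begin{proof}
The cost bounds follow from Lemmas~\ref{lem:elim} and~\ref{lem:interface}. Indeed, a GPCG step requires two applications of $\tA_{II}^{-1}$, $O(m)$ products with $\tS$ and $\bC$ and vector operations on $\Gamma$, one V-cycle, and $O(1)$ products with $\bA$ and submatrices of $\tA$.

For the accuracy, let $\be\coloneqq\bA^{-1}\br$ and $\widetilde\be\coloneqq\tA^{-1}\br$, and suppose first that $\delta\le1$. We have $\tS^{-1}=(\tA^{-1})_{\Gamma\Gamma}$, and taking principal submatrices preserves the order of symmetric matrices. Proposition~\ref{prop:known} and~\eqref{eq:delta} therefore show that the spectral condition number of $\bC\tS$ is at most $(1+\delta)^2\kappa\le4\kappa$. Since $\tS\widetilde\be_\Gamma=\mathbf g$, the Chebyshev bound for PCG~\cite{GV13} gives
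\[
|\widetilde\be_\Gamma-\bz_\Gamma|_{\tS}\le\rho\,|\widetilde\be_\Gamma|_{\tS}\quad\text{with}\quad\rho\coloneqq2\exp(-m/\sqrt\kappa).
\]
Back substitution ensures $(\tA(\widetilde\be-\bz))_I=0$, and hence $|\widetilde\be-\bz|_{\tA}=|\widetilde\be_\Gamma-\bz_\Gamma|_{\tS}$. Together with $|\widetilde\be_\Gamma|_{\tS}\le|\widetilde\be|_{\tA}$ and~\eqref{eq:delta}, this yields
\[
|\widetilde\be-\bz|_{\bA}\le(1+\delta)^{1/2}\rho\,|\widetilde\be|_{\tA}\le(1+\delta)\,\rho\,|\be|_{\bA}.
\]
This also holds if $\Gamma=\emptyset$, since then $\bz=\widetilde\be$. The matrix $\tA^{-1}\bA$ is self-adjoint in the $\bA$-inner product, with spectrum in $[(1+\delta)^{-1},1+\delta]$. Thus $|\be-\widetilde\be|_{\bA}\le\delta|\be|_{\bA}$, and therefore $|\be-\bz|_{\bA}\le(\delta+2\rho)|\be|_{\bA}$.

The vector $\widehat\bz$ is the $\bA$-orthogonal projection of $\be$ onto the span of $\bz$. Consequently,
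\[
|\be-\widehat\bz|_{\bA}\le\min\{1,\delta+2\rho\}\,|\be|_{\bA},
\]
and this estimate is also valid for $\delta>1$. Proposition~\ref{prop:known}, applied to $\br-\bA\widehat\bz=\bA(\be-\widehat\bz)$, gives $|\be-\bB[\br]|_{\bA}\le q_{\MG}|\be-\widehat\bz|_{\bA}\le q_\ell|\be|_{\bA}$. Proposition~\ref{prop:gpcg} concludes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{subsec:proof}

Choose $\varepsilon>0$ with $\beta<1/d-\varepsilon$, and set
\[
\sigma\coloneqq\frac{\beta}{1/d-\varepsilon}<1\qquad\text{and}\qquad n\coloneqq\lceil(\log N)^\sigma\rceil\le N.
\]
Lemma~\ref{lem:partition} provides, in $O(N)$ operations, a partition into connected blocks with $R\lesssim n$ and $M\lesssim Nn^{-1/d}$. Assertion~(ii) follows from Proposition~\ref{prop:general}. It remains to classify the blocks and to bound the cost.

\textbf{Step 1 (classification).}
List the elements $T_1,T_2,\dots$ of a block in any order, and number its vertices in order of first appearance. Form a string that records, for each $T_i$,
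\begin{itemize}
\item the numbers of its vertices and the labels of its faces,
\item its shape and the integer $k(T_i)-k(T_1)$,
\item the index of $\iota(T_i)$ in $\FF$.
\end{itemize}
If $g(T)\ge j$, then~\eqref{eq:freeze} shows that the element matrix of $\tA$ on $T$ equals $2^{-(d-2)k(T)}$ times a matrix that is determined by the shape of $T$ and by $\iota(T)$. If $g(T)<j$, then $\iota(T)=T$, and the string of the block containing $T$ occurs only once. Hence, grouping blocks with equal strings defines a classification. The strings have total length $O(N)$, and their letters are integers of size $O(N)$. They can thus be sorted in $O(N)$ operations~\cite[Section~3.2]{AHU74}.

\textbf{Step 2 (number of types).}
The forest has $O(N^{1/4})$ simplices of generation at most $j$. Hence, only $O(N^{1/4})$ blocks contain an element of generation less than $j$. Consider any other block. There are $O(N^{1/4})$ possibilities for $\iota(T_1)$. The block is connected and has $O(n)$ elements of diameter $\lesssim2^{-j/d}$, so that it lies within distance $O(n2^{-j/d})$ of $\iota(T_1)$. Comparing volumes, we see that $O(n^d)$ possibilities remain for each $\iota(T_i)$. Connectedness and~\ref{M2} also give $|k(T_i)-k(T_1)|\lesssim n$. There are $O(n^{d+1})$ possibilities for the vertex numbers of $T_i$, and $O(1)$ for its shape and labels. With a constant $C$ that depends only on $\TT_0$, $d$, and $\varepsilon$, it follows that
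\[
E\le N^{1/4}(Cn)^{Cn}\lesssim N^{1/2}.
\]
Here, the last estimate uses $n\log(Cn)=o(\log N)$, which holds because $\sigma<1$.

\textbf{Step 3 (conclusion).}
Since $m\lesssim n^{1/d-\varepsilon}$, we obtain
\[
m\,(MR^\varepsilon+E)\lesssim n^{1/d-\varepsilon}\bigl(Nn^{\varepsilon-1/d}+N^{1/2}\bigr)\lesssim N.
\]
Proposition~\ref{prop:general} and $P\simeq p^d$ prove assertion~(i). Finally, since $\beta<1$, there is $N_0$ depending only on $\kappa$, $C_0\Lambda$, $d$, and $\beta$ such that~\eqref{eq:q} implies $q_\ell\le\exp(-\frac12\kappa^{-1/2}(\log N)^\beta)$ for $N\ge N_0$. For $N<N_0$, we use $q_\ell\le q_{\MG}<1$. This yields the asserted constant $c$. \qed

\section{Locally uniform meshes}\label{sec:uniform}

The block size in Theorem~\ref{thm:main} is limited by the number of local refinement patterns. If the mesh has large uniform parts, much larger blocks can be used.

\subsection{Definition and corresponding main result}

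Let $t\in\N_0$. An element $T\in\TT$ is \emph{$t$-uniform} if $g(T)\ge t$ and all elements in its ancestor of generation $g(T)-t$ have generation $g(T)$. A $t$-uniform element is also $t'$-uniform for $t'\le t$. For $0<a<1$, we call $\TT$ \emph{locally uniform with exponent $a$} if all but at most $N^{1-a}$ of its elements are $\lfloor a\log_2N\rfloor$-uniform. For example, the uniform refinement of $\TT_0$ of generation $g$ is locally uniform with exponent $1/2$ as soon as $2^g\ge\#\TT_0$.

\begin{theorem}[GPCG on locally uniform meshes]\label{thm:uniform}
For $0<a<1$, there is $b=b(a,d)>0$ with the following property. If $\TT$ is locally uniform with exponent $a$, then the assertions \textnormal{(i)} and \textnormal{(ii)} of Theorem~\ref{thm:main} hold with $m\coloneqq\lceil N^b\rceil$ and cost constants that depend only on $\TT_0$, $d$, and $a$. In particular,
\[
q_\ell\le N^{-c}\quad\text{in general},\qquad q_\ell\le\exp(-cN^b)\quad\text{if $\bK$ is constant on each $T\in\TT_0$},
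\]
where $c>0$ depends only on $q_{\MG}$, $\kappa$, $C_0\Lambda$, $d$, and $a$.
\end{theorem}

On such meshes, $\lceil s/c\rceil$ steps reduce the error by the factor $N^{-s}$, so that every algebraic accuracy is reached at linear cost.

\subsection{Proof of Theorem~\ref{thm:uniform}}

Let $\varepsilon\coloneqq1/(2d)$ and $k=k(\varepsilon)$, and set
\[
a'\coloneqq\min\Bigl\{a,\frac1{4(k+3)}\Bigr\},\qquad b\coloneqq\frac{a'}{2d},\qquad t\coloneqq\lfloor a'\log_2N\rfloor.
\]
The $t$-uniform elements fall into blocks of $2^t\simeq N^{a'}$ elements, each of which fills one simplex $S\in\FF$. Each of the at most $N^{1-a}$ other elements forms a block and a type of its own. One upward pass through $\FF$ computes this partition.

An element in $S$ that touches another block touches $\partial S$. It then lies within distance $O(2^{-t/d}\diam S)$ of $\partial S$. By comparing volumes, there are $O(2^{t(1-1/d)})$ such elements. Hence,
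\[
R\le N^{a'}\qquad\text{and}\qquad M\lesssim N^{1-a'/d}+N^{1-a}\lesssim N^{1-a'/d}.
\]
If $g(S)\ge j$, then $\tK$ is constant on $S$. We assign to such a block the type given by the shape of $S$, by $\iota(S)$, and by the set of subsimplices of $S$ that lie in $\partial\Omega$. Matching the leaves in their natural order gives a classification with $O(N^{1/4})$ types. The $O(N^{1/4})$ blocks with $g(S)<j$ get types of their own. Therefore,
\[
E\lesssim N^{1/4}R^{k+3}+N^{1-a}\le N^{1/2}+N^{1-a}.
\]
Since $b+\varepsilon a'=a'/d$ and $b\le\min\{a,1/2\}$, we obtain $m(MR^\varepsilon+E)\lesssim N$. Proposition~\ref{prop:general} now proves (i) and (ii). The two bounds on $q_\ell$ follow from~\eqref{eq:q} for large $N$ and from $q_\ell\le q_{\MG}$ for the remaining $N$, where $\Lambda=0$ if $\bK$ is constant on the initial elements. \qed

\section{Adaptive FEM with asymptotically exact solver}\label{sec:afem}

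Consider the adaptive algorithm from~\cite{GHPS21} and~\cite[Section~7]{HMP26} with the residual error estimator $\eta_\ell$. On the mesh $\TT_\ell$, it stops the solver at the first index $k\ge1$ with
\begin{equation}\label{eq:stop}
\enorm{u_\ell^k-u_\ell^{k-1}}\le\mu\,\eta_\ell(u_\ell^k),
\end{equation}
where $\mu>0$ is a fixed parameter. The theory of optimal complexity in~\cite{GHPS21,BFMPS25} requires of the solver only uniform contraction and linear cost per step. The solver from Theorem~\ref{thm:main} has both properties if its set-up is charged to the first step on each mesh. That theory therefore applies with unchanged conditions on the adaptivity parameters. In addition, the algebraic error becomes negligible.

\begin{corollary}[Asymptotically exact algebraic solution]
Let $0<\beta<1/d$ and $\mu>0$, and use the solver from Theorem~\ref{thm:main} on all levels $\ell\ge1$. Then every iterate that satisfies~\eqref{eq:stop} also satisfies
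\[
\enorm{u_\ell^\star-u_\ell^k}\le\frac{\mu}{1-q_{\MG}}\,\exp\bigl(-c\,(\log\#\TT_\ell)^\beta\bigr)\,\eta_\ell(u_\ell^k).
\]
\end{corollary}

\begin{proof}
Estimate~\eqref{eq:contraction} and the triangle inequality give $(1-q_\ell)\enorm{u_\ell^\star-u_\ell^k}\le q_\ell\enorm{u_\ell^k-u_\ell^{k-1}}$. Combine this with~\eqref{eq:stop} and the two bounds on $q_\ell$.
\end{proof}

\begin{remark}
We do not know whether the meshes generated by D\"orfler marking are locally uniform, nor whether an algebraic decay of $q_\ell$ is possible at linear cost on all NVB meshes.
\end{remark}

\end{document}
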